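# How Small Can Negative Curvature Steps Be? Sharp Step Size Thresholds and the Role of the Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic two-step method, which alternates a negative curvature step of size $\beta_k$ with a stochastic gradient step of size $\alpha_k$, when the gradient variance is only assumed bounded. We ask which step sizes prevent convergence to strict saddle points. When the sign of the negative curvature direction is a fair coin, the sharp condition is $\sum_k\beta_k^2/\alpha_k=\infty$. For $\alpha_k\asymp k^{-a}$, $\beta_k\asymp k^{-b}$ and noise with bounded $p$th moment, the critical value of $b$ is $\min\{1,\,3a/2,\,1+a/2-1/p\}$. When the sign is taken from a mini-batch gradient, no value of $b$ is safe, and the negative curvature steps can attract the iterates to a saddle point that the stochastic gradient method alone avoids. With exact signs and eigenvectors, the critical value at generic saddle points under bounded variance is $a+1/2$, and no sign rule does better.

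## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is smooth and nonconvex and its derivatives are observed with noise. A critical point $x^*$ is *second-order stationary* if $\nabla^2f(x^*)\succeq0$, and is a *strict saddle* otherwise. The stochastic two-step method seeks points of the first kind through the iteration
$$\hat x_k=x_k+\beta_ks_kq_k,\qquad x_{k+1}=\hat x_k-\alpha_k\hat g_k. \tag{1}$$
Here $q_k$ is a direction of negative curvature, $s_k\in\{-1,1\}$ is its sign, and $\hat g_k$ estimates $\nabla f(\hat x_k)$.

Curtis and Robinson [5] introduced this framework with a symmetric random multiplier in place of $s_k$, and showed that it retains the first-order guarantees of the stochastic gradient method. Berahas, Bollapragada and Dong [2] choose $s_k$ from a gradient estimate, and prove second-order convergence when the errors are summable. For constant variance they assume $\sum\beta_k<\infty$, obtain a first-order result, and note that their analysis does not give a second-order one. Complexity bounds under accuracy requirements on the oracles are proved in [8], where the sign is a coin flip, and in [3], where function estimates are used. This leaves a basic question about the constant variance regime: *how quickly may the negative curvature steps shrink before they stop excluding strict saddles, and how does the answer depend on the sign rule?*

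The closest results concern the avoidance of unstable equilibria in stochastic approximation, beginning with Pemantle [10] and Brandière and Duflo [4]; see also [1, 9, 12]. These theorems require the random excitation in the unstable directions to be comparable to the total noise. For (1) with coin flips, that is the case $\beta_k\asymp\alpha_k$. They do not cover $\beta_k/\alpha_k\to0$, where the excitation is negligible next to gradient noise that may depend on the iterate. Qiu, Ma, Milzarek and Zhang [11] go beyond the usual excitation hypothesis by a pathwise Lyapunov–Perron argument. We assume only unbiasedness and a moment bound, as in [2], and determine how much excitation is then needed. To our knowledge, such thresholds have not been identified before.

Section 2 treats random signs under bounded variance, and Section 3 treats lighter-tailed noise. Section 4 considers signs computed from gradients, and Section 5 contains final remarks.

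### 1.1 Contributions

1. With fair coins, strict saddles are avoided almost surely if $\sum\beta_k^2/\alpha_k=\infty$ (Theorem 2.8). The saddles may be degenerate or non-isolated, the directions may be inexact, and $\beta_k\to0$ may be irregular. Under mild regularity of $\alpha_k$, the condition is also necessary (Theorem 2.11).
2. For polynomial step sizes, we find the critical exponent for every moment order $p\in[2,\infty]$ (Theorem 3.1). Each of its three terms comes from a different trapping mechanism.
3. The sign rule of [2] can converge to a nondegenerate strict saddle for every polynomial schedule, even with exact Hessians (Theorem 4.1). The constant variance theorem of [2] therefore has no second-order counterpart. Exact signs, in contrast, permit some summable $\beta_k$ (Theorem 4.3).

### 1.2 Notation

Norms are Euclidean. We write $\mathbb E_k$ and $\hat{\mathbb E}_k$ for expectations conditional on the history up to $x_k$ and $\hat x_k$, respectively, and set
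$$n_k=\hat g_k-\nabla f(\hat x_k),\qquad G_k=\|\nabla f(\hat x_k)\|,\qquad \mu_k=\max\{0,-\lambda_{\min}(\nabla^2f(x_k))\}.$$
The symbols $c,C$ denote positive constants that do not depend on $k$ and may change from line to line. For $p\in[2,\infty]$, let $p'=p/(p-1)\in[1,2]$. *Polynomial step sizes* are $\alpha_k=\bar\alpha k^{-a}$ and $\beta_k=\bar\beta k^{-b}$ with $\bar\alpha,\bar\beta,b>0$.

The iteration starts at an index $K$. The method *avoids strict saddles* if, for every $K$ and $x_K$, it converges to a strict saddle with probability zero. A strict saddle $x^*$ is a *trap* if, for every sufficiently large $K$, the method converges to $x^*$ with probability at least $1/2$ from every $x_K$ in some neighborhood of $x^*$.

## 2 Random Signs and Bounded Variance

### 2.1 Assumptions, Conditions, and Algorithm

The following assumption and conditions are in force throughout the paper.

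**Assumption 2.1.** The function $f$ is $C^3$ and bounded below. Its gradient and Hessian are Lipschitz continuous with constants $L_g$ and $L_H$.

**Condition 2.2.** There are $Q,\nu>0$ such that $\|q_k\|\le Q$ and
$$\mathbb E_k[q_k^{\mathsf T}\nabla^2f(x_k)q_k]\le-\nu\mu_k^3 .$$

**Condition 2.3.** We have $\hat{\mathbb E}_k[n_k]=0$, and the conditional $L^p$ norm of $\|n_k\|$ is at most $\sigma+\theta G_k$, where $\sigma>0$ and $\theta\ge0$. Unless stated otherwise, $p=2$.

**Condition 2.4.** The sequence $\alpha_k>0$ is nonincreasing, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Moreover, $0\le\beta_k\to0$.

**Algorithm 1 (Stochastic two-step method).** For $k=K,K+1,\dots$:

1. Compute $q_k$.
2. Choose $s_k$ by one of the following rules.
   - *Coin:* $s_k$ is uniform on $\{-1,1\}$, independently of $q_k$ and the past.
   - *Sampled:* $s_k=1$ if $g_k^{\mathsf T}q_k\le0$ and $s_k=-1$ otherwise, where $g_k$ estimates $\nabla f(x_k)$.
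   - *Exact:* the sampled rule with $g_k=\nabla f(x_k)$.
3. Update by (1).

**Remark 2.5.** Condition 2.2 holds for *exact directions*, by which we mean leftmost eigenvectors of $\nabla^2f(x_k)$ of norm $\delta\mu_k$, for a fixed $\delta>0$. It also follows from the conditions of [2, Section 3] when the negative part $\lambda_k^-$ of the estimated leftmost eigenvalue is bounded. In the notation of that paper, the Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E_k[q_k^{\mathsf T}\nabla^2f(x_k)q_k]\le-\delta^2\Big(\gamma-\frac{\gamma_H}{1-\gamma_\lambda}\Big)\mathbb E_k|\lambda_k^-|^3,\qquad \mathbb E_k|\lambda_k^-|^3\ge(1-\gamma_\lambda)^3\mu_k^3 .$$
For $p=2$, Condition 2.3 is the gradient condition of [2] with constant parameters, up to the values of those parameters.

### 2.2 Convergence Results

We measure progress away from a saddle by the displacement from its center-stable manifold, a device from [1, 4, 10]. We use the center-stable manifold theorem [14, Chapter 5] in the following form. Let the origin be a strict saddle of a $C^3$ function, and let $P$ be the orthogonal projector onto the negative eigenspace $E$ of the Hessian there. Then there is a $C^2$ map $\varphi$ from a neighborhood of $0$ in $E^\perp$ to $E$, with $\varphi(0)=0$ and $D\varphi(0)=0$, such that $\nabla f$ is tangent to the graph of $\varphi$.

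**Lemma 2.6.** *Let $x^*$ be a strict saddle. There is a $C^2$ map $U:\mathbb R^n\to\mathbb R^n$ with bounded first and second derivatives, and there are constants $c,C$, for which the following holds on every sufficiently small open ball $N$ centered at $x^*$.*

*The map $U$ vanishes at all critical points in $N$. Write $U_k=U(x_k)$, $\hat U_k=U(\hat x_k)$ and $\Delta_k=U_{k+1}-\hat U_k$. If $k$ is large and $x_k\in N$, then:*

*(a) $\hat U_k-U_k=\beta_ks_kv_k+O(\beta_k^2)$, where $v_k=DU(x_k)q_k$ satisfies $\|v_k\|\le C$ and $\mathbb E_k\|v_k\|^2\ge c$.*

*(b) $\hat{\mathbb E}_k[\Delta_k]=\alpha_k\Phi_k+O(\alpha_k^2)$, where $\hat U_k^{\mathsf T}\Phi_k\ge c\|\hat U_k\|^2$.*

*(c) The conditional $L^p$ norm of $\|\Delta_k\|$ is at most $C\alpha_k$.*

*Proof.* Take $x^*=0$. Near $0$, set $U(x)=Px-\varphi((I-P)x)$, and extend $U$ with a smooth cutoff.

The map $\Phi=-DU\,\nabla f$ is $C^1$, vanishes on the graph of $\varphi$, and satisfies $D\Phi(0)=-P\nabla^2f(0)$. Since $x-U(x)$ lies on the graph,
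$$\Phi(x)=\Phi(x)-\Phi(x-U(x))=-\nabla^2f(0)U(x)+o(\|U(x)\|)\qquad(x\to0).$$
Thus $U^{\mathsf T}\Phi\ge c\|U\|^2$ near $0$, and in particular $U$ vanishes at nearby critical points.

Since $\beta_k\to0$, this inequality applies at $\hat x_k$. Taylor's theorem and Condition 2.3 give (b) with $\Phi_k=\Phi(\hat x_k)$. Part (c) holds because $U$ is Lipschitz.

For (a), note that $q^{\mathsf T}\nabla^2f(x)q\ge-L_g\|Pq\|^2-L_HQ^2\|x\|$ whenever $\|q\|\le Q$. Condition 2.2 therefore bounds $\mathbb E_k\|Pq_k\|^2$ away from zero when $N$ is small. As $DU(0)=P$, the same is true of $\mathbb E_k\|v_k\|^2$. The expansion in (a) is Taylor's theorem. ∎

Let $\mathcal T$ be the event that $x_k\in N$ for all large $k$ and $U_k\to0$. It contains the event of convergence to any critical point in $N$. Countably many such balls cover all strict saddles, so avoidance follows once $\mathbb P(\mathcal T)=0$ for each ball. Define the nonincreasing sequence
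$$\rho_k=\min\Big\{1,\ \alpha_k+\sum_{j\ge k}\beta_j^2\Big\}.$$

**Lemma 2.7.** *Under the coin rule, there is a constant $R$ with the following property. Suppose that $W_k\in[0,1]$ is adapted, that $\eta_k\ge0$ is deterministic with $\sum\eta_k=\infty$, and that for all large $k$,*
$$\mathbb E_k[W_{k+1}]\ge W_k+\eta_k-C\alpha_k^2\quad\text{on}\quad\mathcal G_k=\{x_k\in N,\ \|U_k\|\le R\sqrt{\rho_k}\}. \tag{2}$$
*Then $\mathbb P(\mathcal T)=0$.*

*Proof.* We first show that, almost surely on $\mathcal T$, the event $\mathcal G_k$ holds for all large $k$. If $\sum\beta_k^2=\infty$, then $\rho_k=1$ and this is immediate. Otherwise, fix a large $K_1$ with $\rho_{K_1}<1$, and let
$$\mathcal T'=\{x_j\in N\text{ for all }j\ge K_1,\ U_j\to0\}.$$

Put $z_j=\|U_j\|$ and $\epsilon_j=\alpha_j^2+\beta_j^2$. When $x_j\in N$, Lemma 2.6 and Jensen's inequality give
$$\mathbb E_j[z_{j+1}]\ge(1+c\alpha_j)z_j-C\epsilon_j. \tag{3}$$
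The martingale differences $m_j=\mathbf 1_{\{x_j\in N\}}(z_{j+1}-\mathbb E_j[z_{j+1}])$ satisfy $\mathbb E_j[m_j^2]\le C\epsilon_j$.

Fix $k\ge K_1$ and let $\Pi_j=\prod_{i=k}^j(1+c\alpha_i)$. Dividing (3) by $\Pi_j$ and summing shows that, on $\mathcal T'$,
$$z_k\le\Big|\sum_{j\ge k}\frac{m_j}{\Pi_j}\Big|+C\sum_{j\ge k}\frac{\epsilon_j}{\Pi_j}.$$
Since $c\alpha_j/\Pi_j=1/\Pi_{j-1}-1/\Pi_j$ and $\alpha_j\le\alpha_k$, we have $\sum_{j\ge k}\epsilon_j/\Pi_j\le C\rho_k$. Taking conditional expectations yields
$$z_k\,\mathbb E_k[\mathbf 1_{\mathcal T'}]\le C_0\sqrt{\rho_k},$$
with $C_0$ independent of $K_1$. By Lévy's zero–one law, $\mathbb E_k[\mathbf 1_{\mathcal T'}]\to1$ almost surely on $\mathcal T'$. The claim follows with $R=2C_0$, after a union over $K_1$.

Now fix a large $K_2$, and let $\tau$ be the first $k\ge K_2$ at which $\mathcal G_k$ fails. Summing (2) up to $\tau$ gives
$$\sum_{k\ge K_2}\eta_k\,\mathbb P(\tau>k)\le1+C\sum_k\alpha_k^2<\infty .$$
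Hence $\mathbb P(\tau=\infty)=0$. A union over $K_2$ completes the proof. ∎

**Theorem 2.8.** *If $\sum_k\beta_k^2/\alpha_k=\infty$, then Algorithm 1 with the coin rule avoids strict saddles.*

*Proof.* We apply Lemma 2.7 with
$$W_k=\min\Big\{\frac{\|U_k\|^2}{M\rho_k},\,1\Big\},$$
where $M$ is a large constant. For large $k$ we have $\alpha_k\le\rho_k$ and $\beta_k^2\le\rho_k$. By Lemma 2.6(a), we may choose $M$ so that $\|U_k\|^2$ and $\|\hat U_k\|^2$ are at most $M\rho_k/2$ on $\mathcal G_k$.

For every vector $\Delta$,
$$\min\{\|\hat U_k+\Delta\|^2,\ M\rho_k\}\ \ge\ \|\hat U_k\|^2+2\hat U_k^{\mathsf T}\Delta-\frac{2\|\hat U_k\|^2\|\Delta\|^2}{M\rho_k}. \tag{4}$$
For the first entry of the minimum this is clear. For the second, apply $2t\le M\rho_k/2+2t^2/(M\rho_k)$ with $t=\|\hat U_k\|\|\Delta\|$.

Substitute $\Delta=\Delta_k$. By Lemma 2.6(b), (c) and $\alpha_k\le\rho_k$,
$$\hat{\mathbb E}_k\min\{\|U_{k+1}\|^2,M\rho_k\}\ge\|\hat U_k\|^2+\Big(2c-\frac CM\Big)\alpha_k\|\hat U_k\|^2-C\alpha_k^2\|\hat U_k\| .$$
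For large $M$, completing the square bounds the right-hand side below by $\|\hat U_k\|^2-C\alpha_k^3$.

For the negative curvature step, the symmetry of $s_k$ and Lemma 2.6(a) give
$$\mathbb E_k\|\hat U_k\|^2\ge\|U_k\|^2+c\beta_k^2-C(\|U_k\|+\beta_k)\beta_k^2\ge\|U_k\|^2+\tfrac c2\beta_k^2,$$
provided that $N$ is small and $k$ is large. Dividing by $M\rho_k$ and using $\rho_{k+1}\le\rho_k$ proves (2) with $\eta_k=c\beta_k^2/(2M\rho_k)$.

It remains to show that $\sum\beta_k^2/\rho_k=\infty$. Let $B_k=\sum_{j\ge k}\beta_j^2$. There are three cases.

- If $B_k=\infty$, then $\rho_k=1$ and the series diverges.
- If $B_k<\alpha_k$ for all large $k$, then $\rho_k\le2\alpha_k$ and the hypothesis applies.
- Otherwise $\alpha_k\le B_k<\infty$ for infinitely many $k$. For these $k$, we have $\sum_{j\ge k}\beta_j^2/\rho_j\ge B_k/\rho_k\ge1/2$, so the tails do not tend to zero. ∎

**Corollary 2.9.** *In the setting of Theorem 2.8, suppose also that $\sum\beta_k^2<\infty$ and that $f$ is coercive with isolated critical points. Then $x_k$ converges almost surely to a second-order stationary point.*

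*Proof.* For large $k$, Taylor's theorem gives
$$\hat{\mathbb E}_k[f(\hat x_{k+1})]\le f(\hat x_k)-\tfrac12\alpha_kG_k^2+C(\alpha_k^2+\beta_{k+1}^2).$$
By the Robbins–Siegmund theorem [13], almost surely $f(\hat x_k)$ converges and $\sum\alpha_kG_k^2<\infty$. Consequently $\liminf G_k=0$, and the martingales $\sum\alpha_kn_k$ and $\sum\beta_ks_kq_k$ converge.

Suppose that $\limsup G_k>2\varepsilon>0$. Then there are arbitrarily late indices $i<j$ with $G_i\ge2\varepsilon$, $G_j<\varepsilon$, and $G_k\ge\varepsilon$ for $i\le k<j$. For these indices,
$$\varepsilon/L_g\le\|\hat x_j-\hat x_i\|\le\varepsilon^{-1}\sum_{k\ge i}\alpha_kG_k^2+o(1),$$
which is impossible. Hence $G_k\to0$.

The iterates are bounded and their increments vanish, so their limit set is connected. It consists of critical points and is therefore a single point. By Theorem 2.8, this point is almost surely not a strict saddle. ∎

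### 2.3 Necessity of the Step Size Condition

In all examples we specify $f$ near the origin, and a smooth cutoff outside the ball of radius $2$ ensures Assumption 2.1. In the one-dimensional examples the origin is a local maximizer. Adding a noiseless term $y^2/2$ turns it into an indefinite saddle and leaves the conclusions unchanged.

**Example 2.10.** Let $f(u)=-u^2/2$, with exact directions and $\delta=1$, so that we may take $q_k=1$ near the origin. Fix $\Lambda\ge1$, assume without loss of generality that $\sigma\le1$, and set $r=\sigma/(2(\Lambda+1))$.

At a query point with $0<|\hat u|\le r$, put $\pi=(|\hat u|/r)^{p'}$ and $w=(\Lambda+1)\hat u$, and let
$$n=\begin{cases}w&\text{with probability }1-\pi,\\-w(1-\pi)/\pi&\text{with probability }\pi.\end{cases}$$
Elsewhere let $n=0$. This noise has mean zero, and its $L^p$ norm is at most $|w|+|w|\pi^{-1/p'}\le\sigma$.

Take $K$ with $\Lambda\alpha_K\le1$, and take $|u_K|\le r$. Let $\mathcal A_k$ be the event that, at every iteration $j<k$, we had $|\hat u_j|\le r$ and the second outcome did not occur. On $\mathcal A_{k+1}$,
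$$\hat u_{k+1}=(1-\Lambda\alpha_k)\hat u_k+\beta_{k+1}s_{k+1}. \tag{5}$$
A union bound gives
$$1-\mathbb P\Big(\bigcap_k\mathcal A_k\Big)\le r^{-p'}\sum_{k\ge K}\mathbb E\big[|\hat u_k|^{p'}\mathbf 1_{\mathcal A_k}\big]. \tag{6}$$
If the sum is finite, then $u_k\to0$ almost surely on $\bigcap_k\mathcal A_k$. Thus the origin is a trap if the right-hand side of (6) is at most $1/2$ for large $K$ and small $|u_K|$.

**Theorem 2.11.** *Suppose that $A:=\sup_k(\alpha_{k+1}^{-1}-\alpha_k^{-1})<\infty$ and $\sum\beta_k^2/\alpha_k<\infty$. Then, under the coin rule, the origin is a trap in Example 2.10 with $p=2$ and $\Lambda=A+1$.*

*Proof.* Let $e_k=\mathbb E[\hat u_k^2\mathbf 1_{\mathcal A_k}]$. By (5) and the independence of the coin,
$$e_{k+1}\le(1-\Lambda\alpha_k)e_k+\beta_{k+1}^2. \tag{7}$$
Since $(1-\Lambda\alpha_k)/\alpha_{k+1}\le1/\alpha_k-1$, it follows that
$$\frac{e_{k+1}}{\alpha_{k+1}}\le\frac{e_k}{\alpha_k}-e_k+\frac{\beta_{k+1}^2}{\alpha_{k+1}}.$$
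Therefore $\sum_{k\ge K}e_k\le u_K^2/\alpha_K+\sum_{k\ge K}\beta_k^2/\alpha_k$. This is arbitrarily small for large $K$ and small $|u_K|$, so (6) applies. ∎

**Remark 2.12.** For polynomial step sizes with $1/2<a\le1$, avoidance is guaranteed exactly when $b\le(1+a)/2$. An argument based only on the expected decrease $c\beta_k^2\mu_k^3$ of the objective would need $b\le1/2$, and the classical excitation theorems correspond to $b=a$.

## 3 Random Signs and Higher Moments

Example 2.10 uses rare large errors. Lighter tails permit smaller negative curvature steps, but two further obstructions then appear.

**Theorem 3.1.** *Consider the coin rule with polynomial step sizes, $1/2<a<1$, and let Condition 2.3 hold with $p\in[2,\infty]$. Set*
$$b^*=\min\Big\{1,\ \frac{3a}2,\ 1+\frac a2-\frac1p\Big\}.$$

*(i) If $b\le b^*$ and $b<3a/2$, then the method avoids strict saddles.*

*(ii) If $b>b^*$, then there is an instance in which a nondegenerate strict saddle is a trap.*

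Throughout this section, $\ell_k=\beta_k/\sqrt{\alpha_k}$. Since $a<1$, every power of $k$ changes by a factor $1+O(1/k)=1+o(\alpha_k)$ in one iteration.

### 3.1 Avoidance

*Proof of Theorem 3.1(i).* By Theorem 2.8, we may assume that $b>(1+a)/2$. Then
$$\rho_k=O(\alpha_k),\qquad \beta_k=o(\alpha_k),\qquad \alpha_k=o(\ell_k),\qquad \ell_k=o(\sqrt{\alpha_k}).$$
For a large constant $M$, define
$$\psi_k(v)=\sqrt{\|v\|^2+\ell_k^2},\qquad J_k=M\max\{\sqrt{\alpha_k},\ \alpha_k\ell_k^{-1/(p-1)}\},\qquad W_k=\min\{\psi_k(U_k)/J_k,\,1\}.$$
The function $\psi_k$ is $1$-Lipschitz and satisfies $\nabla^2\psi_k\succeq\ell_k^2\psi_k^{-3}I$.

Work on $\mathcal G_k$ with $k$ large, and abbreviate $\psi=\psi_k(U_k)$ and $\hat\psi=\psi_k(\hat U_k)$. Both are at most $J_k/2$ when $M$ is large. Since $\beta_k=o(\ell_k)$, the function $\psi_k$ stays within a factor of $2$ of $\psi$ on the segment from $U_k$ to $\hat U_k$. Lemma 2.6, convexity, and the identity $\beta_k^2=\alpha_k\ell_k^2$ give
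$$\mathbb E_k[\hat\psi]\ge\psi+c\alpha_k\frac{\ell_k^4}{\psi^3}-C\beta_k^2,\qquad \hat{\mathbb E}_k[\psi_k(U_{k+1})]\ge\hat\psi+c\alpha_k\frac{\|\hat U_k\|^2}{\hat\psi}-C\alpha_k^2 .$$
With $t=\ell_k^2/\hat\psi^2$, we have
$$\frac{\|\hat U_k\|^2}{\hat\psi}+\frac{\ell_k^4}{\hat\psi^3}=(1-t+t^2)\hat\psi\ge\tfrac34\hat\psi .$$
The errors $\alpha_k^2+\beta_k^2$ are $o(\alpha_k\ell_k)$, and $\ell_k\le\psi$. Hence
$$\mathbb E_k[\psi_k(U_{k+1})]\ge(1+c\alpha_k)\psi ,$$
with $c$ independent of $M$.

Truncating $\psi_k(U_{k+1})$ at $J_k$ loses at most $\|\Delta_k\|\mathbf 1_{\{\|\Delta_k\|>J_k/2\}}$. For $p=\infty$ this vanishes when $k$ is large. For $p<\infty$, Lemma 2.6(c) bounds its conditional mean by
$$C\alpha_k^pJ_k^{1-p}\le CM^{1-p}\alpha_k\ell_k .$$
For large $M$, this is at most half of the gain $c\alpha_k\psi$.

Replacing $\ell_k,J_k$ by $\ell_{k+1},J_{k+1}$ costs a factor $1+o(\alpha_k)$. Thus $\mathbb E_k[W_{k+1}]\ge(1+c\alpha_k)W_k$, and (2) holds with
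$$\eta_k=c\,\frac{\alpha_k\ell_k}{J_k}=\frac cM\min\{\beta_k,\ \ell_k^{p'}\}.$$
This sequence is not summable, because $b\le1$ and $(b-a/2)p'\le1$. Lemma 2.7 completes the proof. ∎

### 3.2 Three Traps

We need a confinement lemma, which is a polynomial-moment version of a standard drift argument [6].

**Lemma 3.2.** *Let $d_k$, $h_k$ and $r_k$ be positive multiples of powers of $k$, with $d_k\le h_k$ for large $k$. Suppose that $r_k/k=o(d_k)$ and $h_k^2/(d_kr_k)=O(k^{-\varepsilon})$ for some $\varepsilon>0$.*

*Let $(Y_k)_{k\ge K}$ be a real adapted process with $|Y_K|\le r_K/2$, and let $\tau$ be the first $k$ with $|Y_k|>r_k$. Suppose that, on $\{\tau>k\}$, we have $|Y_{k+1}-Y_k|\le h_k$ and*
$$\operatorname{sgn}(Y_k)\,\mathbb E_k[Y_{k+1}-Y_k]\le-d_k\quad\text{whenever }|Y_k|\ge h_k .$$
*Then $\mathbb P(\tau=\infty)\ge1/2$ if $K$ is sufficiently large.*

*Proof.* Choose an even integer $m>1/\varepsilon$ and let $Z_k=(Y_k/r_k)^m$. Work on $\{\tau>k\}$.

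Suppose first that $|Y_k|\ge2^mh_k^2/d_k$. The inequality $(1+t)^m\le1+mt+2^mt^2$, valid for $|t|\le1$, gives
$$\mathbb E_k[Y_{k+1}^m]\le Y_k^m\Big(1-\frac{(m-1)d_k}{|Y_k|}\Big)\le Y_k^m\Big(1-\frac{d_k}{r_k}\Big).$$
Since $1/k=o(d_k/r_k)$, we obtain $\mathbb E_k[Z_{k+1}]\le Z_k$ for large $k$.

Otherwise $|Y_{k+1}|\le(2^m+1)h_k^2/d_k$, so that $Z_{k+1}\le Ck^{-m\varepsilon}$.

Hence $Z_k+C\sum_{j\ge k}j^{-m\varepsilon}$, stopped at $\tau$, is a nonnegative supermartingale. The maximal inequality yields $\mathbb P(\tau<\infty)\le2^{-m}+o(1)$ as $K\to\infty$. ∎

*Proof of Theorem 3.1(ii).* We give one instance for each term of $b^*$. The second and third have noise bounded by $\sigma$, so they apply to every $p$.

**Case $b>1+a/2-1/p$: rare large errors.** Take Example 2.10 with $\Lambda=1$, a large $K$, and $|u_K|\le\ell_K$. Induction in (7) gives $e_k\le2\ell_k^2$, because
$$2(1-\alpha_k)\ell_k^2+\beta_{k+1}^2\le2(1-\alpha_k/2)\ell_k^2\le2\ell_{k+1}^2 .$$
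By Jensen's inequality, the right-hand side of (6) is at most $C\sum_{k\ge K}\ell_k^{p'}$. This tends to zero as $K\to\infty$, since $(b-a/2)p'>1$.

**Case $b>1$: multiplicative errors.** Again let $f(u)=-u^2/2$ and $q_k=1$. Choose $m\in(0,1)$ with $a+m(b-a)>1$, and then $\kappa>0$ with $\kappa^2(1-m)>2$. Let $n_k=\pm\kappa\hat u_k/\sqrt{\alpha_k}$ with a fair sign if this has modulus at most $\sigma$, and let $n_k=0$ otherwise.

Let $\tau$ be the first $k$ with $|u_k|>\sigma\sqrt{\alpha_k}/(2\kappa)$. For large $K$ and $k<\tau$, the first definition of $n_k$ applies. The rescaled iterates $w_k=u_k/\ell_k$ and $\hat w_k=\hat u_k/\ell_k$ then satisfy
$$\hat w_k=w_k+s_k\sqrt{\alpha_k},\qquad w_{k+1}=\hat w_k\big(1+\alpha_k\mp\kappa\sqrt{\alpha_k}+o(\alpha_k)\big).$$

Put $\chi(w)=(1+w^2)^{m/2}$. Since $\chi''\le1$, we have $\mathbb E_k[\chi(\hat w_k)]\le\chi(w_k)+\alpha_k/2$. Since $|w^j\chi^{(j)}(w)|\le C\chi(w)$ for $j\le3$, Taylor's theorem gives, uniformly in $\hat w_k$,
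$$\hat{\mathbb E}_k[\chi(w_{k+1})]=\chi(\hat w_k)+\alpha_k\Big[\hat w_k\chi'(\hat w_k)+\tfrac{\kappa^2}2\hat w_k^2\chi''(\hat w_k)+o(1)\chi(\hat w_k)\Big].$$
As $|w|\to\infty$,
$$\frac{w\chi'(w)+\kappa^2w^2\chi''(w)/2}{\chi(w)}\to m\Big(1-\frac{\kappa^2(1-m)}2\Big)<0 .$$
The bracket is therefore bounded above for large $k$, and $\mathbb E_k[\chi(w_{k+1})]\le\chi(w_k)+C\alpha_k$.

Set $Z_k=(\beta_k/\alpha_k)^m\chi(w_k)$, so that $Z_k\ge(|u_k|/\sqrt{\alpha_k})^m$. Because $\beta_k/\alpha_k$ decreases,
$$\mathbb E_k[Z_{k+1}]\le Z_k+C\alpha_k(\beta_k/\alpha_k)^m\qquad(k<\tau).$$
The last term is summable by the choice of $m$. For $|u_K|\le\ell_K$, the maximal inequality shows that $\mathbb P(\tau<\infty)\to0$ as $K\to\infty$. On $\{\tau=\infty\}$ we have $u_k\to0$.

**Case $b>3a/2$: errors in the stable directions.** For $u\in\mathbb R$ and $y,z\in\mathbb R^2$, put
$$t=\|y\|^2+\|z\|^2,\qquad D=\|y\|^2-\|z\|^2,\qquad f=-\tfrac12u^2+\tfrac12t+3uD,\qquad Y=u-D .$$
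Near the origin let $q_k$ be the unit vector along $u$, and elsewhere use exact directions. Condition 2.2 then holds.

The noise has norm $\sigma$ and a fair sign. If $Y(\hat x_k)\ge0$, it lies in the $y$-plane and is orthogonal to $y_k$. Otherwise it lies in the $z$-plane and is orthogonal to $z_k$. Let $\zeta_k=1$ in the first case and $\zeta_k=-1$ in the second.

Since $\nabla f=(-u+3D,\,(1+6u)y,\,(1-6u)z)$, for $|\hat u_k|\le1/24$ and large $k$ we have
$$\begin{aligned}u_{k+1}&=(1+\alpha_k)\hat u_k-3\alpha_kD_k,\\ D_{k+1}&=(1-2\alpha_k)D_k+\zeta_k\sigma^2\alpha_k^2+O\big((\alpha_k|\hat u_k|+\alpha_k^2)t_k\big),\\ t_{k+1}&\le(1-\alpha_k)t_k+\sigma^2\alpha_k^2 .\end{aligned}$$

Let $r_k=\sigma^2\alpha_k/4$, and start with $t_K\le2\sigma^2\alpha_K$ and $|Y_K|\le r_K/2$. As long as $|Y_k|\le r_k$, induction gives $t_k\le2\sigma^2\alpha_k$ and $|\hat u_k|\le r_k+t_k+\beta_k=o(1)$. Subtracting the first two recursions,
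$$Y_{k+1}-Y_k=(1+\alpha_k)\beta_ks_k+\alpha_kY_k-\zeta_k\sigma^2\alpha_k^2+o(\alpha_k^2).$$
If $|Y_k|>\beta_k$, then $\zeta_k=\operatorname{sgn}(Y_k)$. Lemma 3.2 therefore applies with
$$d_k=\sigma^2\alpha_k^2/2,\qquad h_k=Ck^{-\min\{b,2a\}},\qquad \varepsilon=\min\{2b-3a,\,a\}.$$
With probability at least $1/2$, both $Y_k$ and $t_k$ tend to zero, and hence so does $x_k$. ∎

**Remark 3.3.** The second case uses the familiar stabilizing effect of multiplicative noise; see [15] for stochastic gradient methods. In the third case there is no gradient noise along the unstable eigenvector. The stable manifold is curved, so the covariance of the remaining noise acts as a feedback control.

## 4 Signs Computed from Gradients

### 4.1 Sampled Signs

The sign of an unbiased estimate follows its median, which may differ from its mean. This is a known cause of failure for sign-based gradient methods [7]. In Algorithm 1 it can reverse the intended effect of the negative curvature step.

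**Theorem 4.1.** *For every batch size $S$, there is a finite-sum problem with a nondegenerate strict saddle $x^*$ and the following property. Run Algorithm 1 with exact directions and the sampled rule, where $g_k$ and $\hat g_k$ use independent mini-batches of size $S$ drawn with replacement. Then $x^*$ is a trap for all polynomial step sizes with $1/2<a\le1$ and $b>0$.*

*Proof.* Consider the scalar factorization loss $F(u,\xi)=(u^2-\xi)^2/4$, with the cutoff of Section 2.3. Take $4S$ data points, of which one equals $8S-1$ and the others equal $-1$. Their mean is $1$, so $f(u)=(u^2-1)^2/4+\text{const}$ near the origin. Thus $x^*=0$ is a nondegenerate strict saddle, and we may take $q_k=\delta(1-3u_k^2)$ near it.

With probability at least $3/4$, a mini-batch contains only the value $-1$. In that case $g_k=u_k(u_k^2+1)$, and the negative curvature step points toward the origin. Hence
$$\operatorname{sgn}(u_k)\,\mathbb E_k[s_k]\le-\tfrac12\qquad\text{for small }u_k\ne0 .$$

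Choose $0<\varepsilon<\min\{a,b\}$ and set $r_k=\beta_kk^\varepsilon$, which tends to zero. If $|u_k|\le r_k$, the gradient step has length $O(\alpha_kr_k)=o(\beta_k)$. For large $K$, Lemma 3.2 therefore applies to $Y_k=u_k$, with $h_k=2\delta\beta_k$ and $d_k=\delta\beta_k/4$. ∎

**Remark 4.2.** We note two consequences.

- The gradient errors in this example are unbiased and bounded. For $b>1$, all hypotheses of the constant variance theorem in [2, Section 3.2] hold, so those hypotheses do not imply second-order convergence.
- The negative curvature steps cause the failure. If $\beta_k=0$, $K$ is large and $u_K\ne0$, then $u_k$ never vanishes. On the event $u_k\to0$, the increments of $\log|u_k|$ equal $(1-o(1))\alpha_k$ plus the terms of an almost surely convergent series. That event therefore has probability zero.

### 4.2 Exact Signs

In [2, Section 2.1], a coin flip is described as wasteful when accurate gradients are available. The next theorem quantifies the gain from a correct sign.

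**Theorem 4.3.** *Consider polynomial step sizes with $1/2<a<1$, exact directions, and $p=2$.*

*(i) Let $f$ be $C^4$, and let $x^*$ be a nondegenerate strict saddle whose leftmost Hessian eigenvalue is simple. If $b\le a+1/2$, then the exact rule gives $\mathbb P(x_k\to x^*)=0$.*

*(ii) If $b>a+1/2$, then the origin is a trap in Example 2.10 with $\Lambda=1$, however the signs are chosen from the past.*

*Proof.* For (ii), induction in (5) gives $|\hat u_k|\le2\beta_k/\alpha_k$ on $\mathcal A_k$, provided that $K$ is large and $|u_K|$ is small. Since $\sum\beta_k^2/\alpha_k^2<\infty$, the bound (6) applies.

For (i), let $\omega_k=k^{a-1/2}/\log k$. This sequence is eventually increasing, and
$$\sum(\omega_k\alpha_k)^2<\infty,\qquad\sum\omega_k\alpha_k^2<\infty,\qquad\sum\omega_k\beta_k=\infty,\qquad\omega_k-\omega_{k-1}=o(\omega_k\alpha_k). \tag{8}$$

We use the following deterministic fact. Suppose that $z_k\to0$, that $z_{k+1}\ge z_k+\eta_k+\epsilon_k$ for large $k$ with $\eta_k\ge0$, and that $\sum\omega_k\epsilon_k$ converges. Then
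$$\sup_j\ \sum_{k\le j}\big[\omega_k\eta_k+(\omega_k-\omega_{k-1})z_k\big]<\infty. \tag{9}$$
Indeed, Abel summation gives $z_{j+1}\le-\sum_{k>j}\epsilon_k=o(1/\omega_j)$. Multiplying the recursion by $\omega_k$ and summing by parts bounds the sum in (9) by $\omega_jz_{j+1}+O(1)$.

Now work on the event $x_k\to x^*$. By (8), the series $\sum\omega_k\alpha_k^2\|n_k\|^2$ converges almost surely on this event. So does $\sum\omega_k\alpha_k\zeta_k^{\mathsf T}n_k$, for any vectors $\zeta_k$ that are determined before $n_k$ is drawn and are bounded on this event.

*Step 1: the gradients.* Let $z_k=f(x^*)-f(\hat x_k)$. With exact signs and $\beta_k\delta L_H\le3$, the negative curvature step does not increase $f$. Hence, for large $k$,
$$z_{k+1}\ge z_k+\tfrac12\alpha_kG_k^2+\alpha_k\nabla f(\hat x_k)^{\mathsf T}n_k-L_g\alpha_k^2\|n_k\|^2 .$$
Nondegeneracy gives $|z_k|\le CG_k^2$. By (9) and the last relation in (8), we conclude that $\sum\omega_k\alpha_kG_k^2<\infty$.

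*Step 2: the leftmost component.* Near $x^*$, let $\lambda(x)<0$ be the leftmost Hessian eigenvalue and $e(x)$ a corresponding $C^2$ unit eigenvector. The function $V=e^{\mathsf T}\nabla f$ is $C^2$, and
$$\nabla V=\lambda e+O(\|\nabla f\|),\qquad \nabla V^{\mathsf T}\nabla f=\lambda V+O(\|\nabla f\|^2).$$

The exact rule takes the step $-\varsigma\beta_k\delta|\lambda(x_k)|e(x_k)$, where $\varsigma\in\{-1,1\}$ and $\varsigma V(x_k)=|V(x_k)|$. Hence $V(\hat x_k)=V(x_k)+\varsigma\beta_k\delta\lambda(x_k)^2+o(\beta_k)$, so that $|V(\hat x_k)|\ge|V(x_k)|+c\beta_k$.

Put $\zeta_k=\operatorname{sgn}(V(\hat x_k))\nabla V(\hat x_k)$. Expanding the gradient step and using $\lambda<0$, we obtain
$$|V(x_{k+1})|\ge|V(x_k)|+c\beta_k-\alpha_k\zeta_k^{\mathsf T}n_k-C\big(\alpha_kG_k^2+\alpha_k^2\|n_k\|^2\big).$$
By Step 1, (9) applies with $z_k=|V(x_k)|\ge0$ and $\eta_k=c\beta_k$. It yields $\sum\omega_k\beta_k<\infty$, which contradicts (8). ∎

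## 5 Final Remarks

For polynomial step sizes with $1/2<a<1$, the results are as follows.

| Sign rule | Gradient noise | Strict saddles avoided | Trap possible |
|---|---|---|---|
| Coin | bounded variance | $b\le(1+a)/2$ | $b>(1+a)/2$ |
| Coin | bounded $p$th moment | $b\le b^*$ and $b<3a/2$ | $b>b^*$ |
| Sampled, fixed batch | bounded | no guarantee | every $b>0$ |
| Exact, as in Theorem 4.3 | bounded variance | $b\le a+1/2$ | $b>a+1/2$ |

A fair coin with $\beta_k=\alpha_k$ is always in the safe range, whereas a sign from a mini-batch of fixed size carries no such guarantee. We have not settled the boundary case $b=b^*=3a/2$. The avoidance theorems concern convergence to a point, and do not address nonconvergent sequences that wander along a continuum of saddles.
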